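# Merge Conflicts: The Approximation Threshold of Weight Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight matching permutes the hidden units of one neural network so as to maximize its inner product with another. Ainsworth, Hayase and Srinivasa (2023) state that this problem is NP-hard and has no constant-factor approximation at depth $L>2$. We determine its approximation threshold. For networks of width $d$, with the objective measured from its mean over all alignments, a factor $d^{1-\varepsilon}$ is NP-hard at every depth $L\ge3$, and a deterministic algorithm achieves $O(d\log d)$. The hardness persists for networks that are nearly identical up to permutation: it is NP-hard to distinguish cosine similarity $1-\varepsilon$ from $d^{-1+\varepsilon}$. Finally, we show that when the weights of such networks are spread over $r$ units, the similarity that an efficient algorithm can guarantee is $\max\{1/d,\ r/d^{3/2}\}$, up to a factor $d^{\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

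## 1 Introduction

We study the worst-case cost of aligning two networks before merging them. Three questions guide the paper:

1. How closely can an efficient algorithm approach the best alignment?
2. Does it help to know that the networks are almost equal after some permutation?
3. Does it help if the weights are spread evenly over the hidden units?

Ainsworth et al. (2023) formulate weight matching as the *sum of bilinear assignments problem* (SOBLAP). Their Lemma 1 excludes constant factors, and their coordinate descent algorithm comes with no approximation guarantee. For the related maximum quadratic assignment problem, Makarychev et al. (2014) exclude the factor $2^{\log^{1-\varepsilon}d}$, assuming that NP has no randomized quasi-polynomial algorithms. We find the exact polynomial exponent for SOBLAP, assuming only $\mathrm P\ne\mathrm{NP}$.

**Main result** (informal). *The best polynomial-time approximation ratio for SOBLAP is $d^{1\pm o(1)}$, even when some alignment makes the two networks nearly equal.*

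**Contributions.**

1. **An approximation algorithm.** We obtain the ratio $O(d\log d)$ for arbitrary signed weights, independently of the depth (Theorem 1).
2. **Matching hardness.** We exclude the ratio $d^{1-\varepsilon}$ by a deterministic reduction whose yes-instances have cosine similarity at least $1-\varepsilon$ (Theorem 2).
3. **The effect of spreading the weights.** For nearly identical networks, we find the optimal exponent at every degree of spread. For evenly spread weights the threshold is $\sqrt d$ (Theorems 1 and 3).

## 2 Background

Let $\Theta_A,\Theta_B$ be nonzero multi-layer perceptrons with $L\ge3$ layers, rational weights, and $d\ge2$ units in each hidden layer. An *alignment* $\pi=(P_1,\dots,P_{L-1})$ is a tuple of $d\times d$ permutation matrices. With $P_0=P_L=I$, SOBLAP asks to maximize

$$F(\pi)=\operatorname{vec}(\Theta_A)\cdot\operatorname{vec}(\pi(\Theta_B))=\sum_{\ell=1}^{L}\langle W^A_\ell,\ P_\ell W^B_\ell P_{\ell-1}^\top\rangle .$$

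Inner products and norms are Frobenius, except that $\|\cdot\|_1$ is the sum of the absolute values of the entries. Maximizing over one $P_\ell$ with the others fixed is a linear assignment problem (LAP), solvable in polynomial time.

Appending constant columns to $W_1^A$ and $W_1^B$ adds any desired number to $F$. Without a normalization, exact NP-hardness therefore excludes every ratio for a trivial reason. We use the normalization of Barvinok and Stephen (2003) and Håstad and Venkatesh (2004).

**Definition 2.1** (Gain and similarity). Let $\bar F$ be the mean of $F$ over all alignments. Put

$$G(\pi)=F(\pi)-\bar F,\qquad \mathrm{OPT}=\max_\pi G(\pi),\qquad \operatorname{sim}(\pi)=\frac{G(\pi)}{\|\Theta_A\|\,\|\Theta_B\|}.$$

The pair is *balanced* if $\bar F=0$.

All our hard instances are balanced. On them, $G$ is the original SOBLAP objective and $\operatorname{sim}$ is the ordinary cosine similarity.

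**Definition 2.2** (Spread). Let $\rho(W)$ be the largest Euclidean norm of a row or column of $W$. For $0<r\le d$, a network is *$r$-spread* if $\sum_{\ell=2}^{L-1}\rho(W_\ell)^2\le\|\Theta\|^2/r$.

Every network is $1$-spread. A network of $d\times d$ layers whose entries all have the same magnitude is $d$-spread.

| Spread | Similarity found | Similarity that cannot be guaranteed | Assumption |
|---|---|---|---|
| unrestricted | $\Omega(1/(d\log d))$ | $d^{-1+\varepsilon}$ | $\mathrm P\neq\mathrm{NP}$ |
| $r\le\sqrt d$ | $\Omega(1/(d\log d))$ | $d^{-1+\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| $r\ge\sqrt d$ | $\Omega(r/(d^{3/2}\log^2d))$ | $r\,d^{-3/2+\varepsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

Table 1: **The upper and lower bounds have the same exponent.** The best alignment is promised to have similarity at least $1-\varepsilon$, and $r=\Theta(d^\theta)$ for a fixed $\theta$.

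## 3 A Permutation Selection Method with Guarantees

We split the objective into two-layer problems and solve each from several starting points. All proofs are in the appendix.

### 3.1 Separating the Layers

Let $J$ be the $d\times d$ matrix with all entries $1/d$, and let $\Pi=I-J$. Call a matrix *centered* if all its row and column sums vanish. The formula for $F$ makes sense for doubly stochastic $P_\ell$, and $F(J,\dots,J)=\bar F$. Substituting $P_\ell=J+\Pi P_\ell\Pi$ gives

$$G(\pi)=\sum_{\ell=1}^{L-1}\langle C_\ell,P_\ell\rangle+\sum_{\ell=2}^{L-1}\langle A_\ell,\ P_\ell B_\ell P_{\ell-1}^\top\rangle. \tag{1}$$

Here $A_\ell=\Pi W^A_\ell\Pi$ and $B_\ell=\Pi W^B_\ell\Pi$, and the $C_\ell$ are centered matrices read off from the expansion. For $2\le\ell\le L-1$, define the local objective

$$\Phi_\ell(P,Q)=\langle C_\ell,P\rangle+\langle C_{\ell-1},Q\rangle+\langle A_\ell,\ PB_\ell Q^\top\rangle .$$

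A nonnegative matrix $Y$ is *substochastic* if its row and column sums are at most $1$. The entries of $\Pi Y\Pi$ are then at least $-2/d$, so

$$\operatorname{lift}(Y)=J+\tfrac12\Pi Y\Pi$$

is doubly stochastic. The matrix $\operatorname{lift}(e_ie_{i'}^\top)$ partially pins unit $i$ to unit $i'$.

> **Algorithm 1: PinAndMatch**
>
> 1. Let $\mathcal S$ consist of $J$, the $d^2$ matrices $\operatorname{lift}(e_ie_{i'}^\top)$, and one uniformly random permutation matrix.
> 2. For each $\ell$, fix either argument of $\Phi_\ell$ to each member of $\mathcal S$ in turn, and optimize the other argument by an LAP. Keep the best pair and call its value $V_\ell$.
> 3. For each $t\in\{0,1,2\}$, set $(P_\ell,P_{\ell-1})$ to the kept pair whenever $\ell\equiv t\pmod 3$, and set all other layers to $J$. Choose the best of these three tuples.
> 4. Visit each layer once, replacing $P_\ell$ by the best permutation matrix given the others. Return the result $\hat\pi$.

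### 3.2 Pinned and Random Starts

Let $U_\ell\ge0$ be the inner product of the decreasingly sorted lists of entries of $A_\ell$ and $B_\ell$. By the rearrangement inequality, $U_\ell$ is an upper bound on the $\ell$-th bilinear term of (1). Put $H=1+2\ln d$.

A start that helps the bilinear term may lose more on the linear terms. The next two lemmas show that this cannot happen for all starts unless the linear terms themselves offer a large gain.

**Lemma 1.** *Even without the random start, $U_\ell\le172\,Hd\,V_\ell$.*

**Lemma 2.** *With the random start, $U_\ell^2\le96\,H^2d^{3/2}\rho(A_\ell)\rho(B_\ell)\,\mathbb E V_\ell$.*

**Theorem 1.** *Algorithm 1 runs in polynomial time. There is an absolute constant $c>0$ such that:*

*(a) $G(\hat\pi)\ge c\,\mathrm{OPT}/(d\log d)$. This also holds for the deterministic algorithm that omits the random start.*

*(b) If both networks are $r$-spread, then*

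$$\mathbb E\operatorname{sim}(\hat\pi)\ \ge\ \frac{c\,r}{d^{3/2}\log^2d}\,\big(\max_\pi\operatorname{sim}(\pi)\big)^2 .$$

## 4 Nearly Identical Networks That Are Hard to Align

In this section we show that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Fix $L\ge3$ and $\varepsilon\in(0,1)$. Given a balanced pair of networks whose layers are all $d\times d$, it is NP-hard to distinguish between:*

- *(yes) some alignment has $\operatorname{sim}(\pi)\ge1-\varepsilon$;*
- *(no) every alignment has $\operatorname{sim}(\pi)\le d^{-1+\varepsilon}$.*

*Consequently, for every $\varepsilon>0$, SOBLAP on balanced pairs is NP-hard to approximate within $d^{1-\varepsilon}$.*

**Theorem 3.** *Fix $L=3$, $\varepsilon\in(0,1/2)$ and a rational $\theta\in[0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes, for balanced pairs of $(d^\theta/16)$-spread networks, between:*

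- *(yes) some alignment has $\operatorname{sim}(\pi)\ge1-\varepsilon$;*
- *(no) every alignment has $\operatorname{sim}(\pi)\le d^{\varepsilon}\max\{d^{-1},\,d^{\theta-3/2}\}$.*

Both proofs start from a game with only a constant gap. We encode it so that, in the no case, every partial matching earns little in proportion to its size. Small negative terms then cancel these earnings entirely. A good alignment hardly notices the negative terms, and a random alignment rarely incurs them. The maximum in the no case therefore lies very close to the mean.

### 4.1 A Game That Is Sound on Small Sets

A *linear game* consists of:

- finite vector spaces $\Sigma,\Gamma$ over $\mathbb F_2$;
- a rational probability distribution $w$ on $[N]\times[N]$ with uniform marginals;
- for each pair of *questions* $(u,v)$, linear maps $\varphi_{uv},\psi_{uv}:\Sigma\to\Gamma$ and a vector $c_{uv}\in\Gamma$.

Labels $a_u,b_v\in\Sigma$ *satisfy* $(u,v)$ if $\varphi_{uv}(a_u)+\psi_{uv}(b_v)=c_{uv}$.

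**Lemma 3.** *For each rational $\eta\in(0,1)$ there are fixed spaces $\Sigma,\Gamma$, with $|\Sigma|\ge4$, for which it is NP-hard to distinguish between:*

- *(yes) some labels satisfy pairs of total weight at least $1-\eta$;*
- *(no) for all labels and all $S,T\subseteq[N]$, the satisfied pairs in $S\times T$ have weight at most $\eta(|S|+|T|)/N$.*

### 4.2 Rigid Sign Tables

Each unit will carry an *address* in $[m]$. A table of signs makes it unprofitable to match units with different addresses.

**Definition 4.1** (Rigidity). A table $R:[m]\times[m]\times\Gamma\to\{\pm1\}$ is *$(\alpha,\beta)$-rigid* if, for all $S,T\subseteq[m]$ and $z,z'\in\Gamma$, the sum over $(i,j)\in S\times T$ of each expression below has absolute value at most $\alpha|S||T|+\beta(|S|+|T|)$:

- (i) $R(i,j,z)$;
- (ii) $R(i,j,z)\,R(i,j,z')$, where $z\neq z'$;
- (iii) $R(i,j,z)\,R(f(i),g(j),z')$, where $f:S\to[m]$ and $g:T\to[m]$ are any injections, at least one of which has no fixed point.

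**Lemma 4.** *Fix $\Gamma$ and let $m$ be sufficiently large.*

*(a) For an absolute constant $c_0>0$, a $(2m^{-c_0},\,2m^{3/4})$-rigid table can be built deterministically in time $\operatorname{poly}(m)$.*

*(b) If $\alpha,\beta>0$ and $\alpha\beta\ge18\ln m$, a uniformly random table is $(\alpha,\beta)$-rigid with probability $1-O(m^{-4})$.*

### 4.3 From Games to Weights

**Lemma 5.** *Take a game from Lemma 3 with $\eta\le1/200$, and an $(\alpha,\beta)$-rigid table with $N\mid m$ and $\beta$ rational. Put $n=m|\Sigma|$ and $\lambda=6N^4|\Sigma|^2\beta/n$. Let $d\ge n$ and let $\xi>0$ be rational, with*

$$3N^2\alpha\le\xi^2\le\eta,\qquad\lambda\le\eta. \tag{2}$$

*Let either $\nu=n$ and $L\ge3$, or $\nu=|\Sigma|$ and $L=3$. In time polynomial in $d$, $L$ and the size of these data, one can build a balanced pair of $(n/16)$-spread networks with $d\times d$ layers and norms $1\pm O(\sqrt\eta)$ such that:*

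- *in the yes case, some alignment has similarity at least $1-O(\eta)$;*
- *in the no case, every alignment has similarity at most $4\mu_0$, where*

$$\mu_0=\frac{8\xi^2n^2}{d^2}+\frac{4\lambda n}{d}+\frac{2\eta\nu}{d}.$$

*The implied constants are absolute.*

The explicit table gives Theorem 2, and the random table gives Theorem 3.

## 5 Related Work

**Model merging.** Entezari et al. (2022) conjectured that trained networks typically share a basin after permutation. Ainsworth et al. (2023) introduced SOBLAP to search for that permutation. Their hardness proof is a reduction for the exact problem. It shifts the objective by a large constant and does not track approximation ratios.

**Quadratic and bilinear assignment.** For nonnegative weights, Makarychev et al. (2014) complement their hardness bound with an $O(\sqrt d)$-approximation of the unnormalized objective. Their algorithm also matches one side at random and completes it by an LAP. Solving an LAP for each pinned pair is familiar from the Gilmore–Lawler bound. Barvinok and Stephen (2003) study how the quadratic assignment objective is distributed about its mean. Ćustić et al. (2017) prove constant-factor hardness for bilinear assignment with general costs, and Step 4 of Algorithm 1 is their rounding procedure. Dahan et al. (2026) give additive approximations under bounded VC dimension.

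**Robust isomorphism.** Makarychev et al. (2014) obtain a gap of $1-\varepsilon$ versus $\varepsilon$ for graph matching by a randomized reduction from Unique Games. O'Donnell et al. (2014) obtain a constant gap from a hypothesis on random 3XOR. Our gap is polynomial and optimal. It uses signed weights, so it does not subsume these results about graphs.

**Ingredients of the reduction.** Comparing a linear system with its homogeneous version goes back to Cai et al. (1992) and is used by O'Donnell et al. (2014). Replacing each question by many copies joined in a random pattern is due to Makarychev et al. (2014). Goldreich and Wigderson (2022) showed that non-malleable extractors yield explicit, robustly asymmetric graphs, and Lemma 4(a) adapts that idea. Mixing a game with independent questions follows Feige and Kilian (2000). Our addition is the cancellation by signed penalties, which turns a constant gap into the optimal one.

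## 6 Discussion and Future Work

We have located the approximation threshold of weight matching at $d^{1\pm o(1)}$. A promise that the networks are nearly equal does not move it. Spreading the weights helps only beyond $\sqrt d$ units, and lowers the threshold at most to $\sqrt d$. Any explanation of the practical success of weight matching must therefore use further properties of trained networks.

Three questions remain. Theorem 3 uses a randomized reduction and depth three, and we do not know whether either restriction can be removed. The threshold for nonnegative weights is not settled here. We also do not know whether the logarithm in Theorem 1(a) is needed.

## A Appendix

### A.1 Results Used Without Proof

1. **Håstad (2001).** Consider linear systems over $\mathbb F_2$ with exactly three variables per equation. For every $\delta>0$, it is NP-hard to distinguish systems in which a $1-\delta$ fraction of the equations can be satisfied from those in which at most $2/3$ can.
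2. **Raz (1998).** If a two-player game has four answers per player and value at most $1-\gamma$, its $k$-fold parallel repetition has value at most $2^{-c(\gamma)k}$, where $c(\gamma)>0$ depends only on $\gamma>0$.
3. **Li (2023, Theorem 1.11).** There is $c_0>0$ and, for all large $t$, a polynomial-time function $\operatorname{Ext}:\{0,1\}^t\times\{0,1\}^t\to\{0,1\}^{\lfloor c_0t\rfloor}$ with the following property. Let $X,Y$ be independent, each with min-entropy at least $3t/4$. Let $f,g$ be maps of $\{0,1\}^t$ to itself, at least one without fixed points. Then $(\operatorname{Ext}(X,Y),\operatorname{Ext}(f(X),g(Y)))$ is within statistical distance $2^{-c_0t}$ of the pair obtained by replacing its first component with an independent uniform string.
4. **Vatutin and Mikhailov (1982).** A hypergeometric variable is distributed as a sum of independent Bernoulli variables.

### A.2 Preliminaries for Lemmas 1 and 2

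For centered $M$, let $\Lambda(M)=\max_P\langle M,P\rangle\ge0$. The maximum is the same over permutation matrices and over doubly stochastic matrices. Since $\langle M,\operatorname{lift}(Y)\rangle=\frac12\langle M,Y\rangle$,

$$\langle M,Y\rangle\le2\Lambda(M)\ \text{ for substochastic }Y,\qquad\|M\|_1\le4d\,\Lambda(M). \tag{3}$$

The second bound follows from the first by taking $Y$ equal to $1/d$ on the positive entries of $M$ and zero elsewhere.

Fix $\ell$, drop the subscript, and write $C=C_\ell$ and $D=C_{\ell-1}$. The start $J$ gives

$$V\ge\max\{\Lambda(C),\Lambda(D)\}. \tag{4}$$

We may assume $U>0$. Let $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$ be the entries of $A$ and $B$. Negating both matrices changes neither $\Phi$ nor $U$. We may therefore assume that the indices $t$ with $a_t,b_t>0$ contribute at least $U/2$ to $U=\sum_ta_tb_t$.

Among these indices, let $s$ maximize $s\,a_sb_s$, and put $\kappa=a_sb_s$. Each of them has $a_tb_t\le s\kappa/t$. Summing over $t\le d^2$ gives

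$$U\le2Hs\kappa. \tag{5}$$

Let $E$ and $E'$ be the positions of the $s$ largest entries of $A$ and $B$. Let $x_i$ and $y_j$ count the cells of $E$ in row $i$ and column $j$. Define $x'_{i'}$ and $y'_{j'}$ likewise for $E'$.

### A.3 Proof of Lemma 1

We have $\sum_{(i,j)\in E}x_iy_j\le(\sum_ix_i)(\sum_jy_j)=s^2$, and similarly for $E'$. So the average of $x_iy_jx'_{i'}y'_{j'}$ over $E\times E'$ is at most $s^2$. By Markov's inequality, at least three quarters of these pairs of cells satisfy $x_ix'_{i'}\le2s$ or $y_jy'_{j'}\le2s$. The algorithm treats rows and columns symmetrically, so we may assume that

$$K=\{((i,j),(i',j'))\in E\times E':\ y_jy'_{j'}\le2s\}$$

has at least $3s^2/8$ elements.

For every $i,i'$ and every substochastic $Y$, we have $\Phi(\operatorname{lift}(e_ie_{i'}^\top),\operatorname{lift}(Y))\le V$. Expanding the left side gives

$$\sum_{j,j'}Y_{jj'}A_{ij}B_{i'j'}\le4V+2|C_{ii'}|+2\sum_{j,j'}Y_{jj'}|D_{jj'}|. \tag{6}$$

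For $x_i,x'_{i'}>0$, put $k_{ii'}=\max\{x_i,x'_{i'}\}$. Take $Y_{jj'}=1/k_{ii'}$ if $((i,j),(i',j'))\in K$, and $Y_{jj'}=0$ otherwise. This matrix is substochastic.

Multiply (6) by $k_{ii'}$ and sum over these $i,i'$. We have $k_{ii'}\le s$ and $\sum k_{ii'}\le2ds$, and each $(j,j')$ occurs in at most $2s$ elements of $K$. Using (3) and (4),

$$\tfrac38s^2\kappa\ \le\ 8dsV+2s\|C\|_1+4s\|D\|_1\ \le\ 32\,dsV.$$

Hence $s\kappa\le86\,dV$, and (5) completes the proof. ∎

### A.4 Proof of Lemma 2

Let $P$ be the random start, and put $M=A^\top PB$, which is centered. Then $\Phi(P,Q)=\langle C,P\rangle+\langle D+M,Q\rangle$ and $\mathbb E\langle C,P\rangle=0$. Thus $\mathbb E\Lambda(D+M)\le\mathbb EV$.

Suppose that $Y=Y(P)$ is always substochastic and that $\mathbb EY_{jj'}\le1/d$ for all $j,j'$. By (3) and (4),

$$\mathbb E\langle M,Y\rangle\le2\,\mathbb E\Lambda(D+M)+\|D\|_1/d\le6\,\mathbb EV. \tag{7}$$

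We construct such a $Y$ from overlaps of $E$ and $E'$.

**Overlaps.** Fix $j,j'$ with $y=y_j>0$ and $y'=y'_{j'}>0$. All other entries of $Y$ will be zero. Both $y$ and $y'$ are less than $d$, because the columns of $A$ and $B$ sum to zero. Put

$$S=\{i:(i,j)\in E\},\qquad S'=\{i':(i',j')\in E'\},\qquad T_{jj'}=\mathbf 1_S^\top P\mathbf 1_{S'}.$$

The variable $T_{jj'}$ is hypergeometric, with mean $\omega=yy'/d$ and variance

$$\sigma^2=\omega\Big(1-\frac yd\Big)\Big(1-\frac{y'}d\Big)\frac d{d-1}\le\omega.$$

Write $Z=T_{jj'}-\omega$. Conditioned on $Z$, the law of $P$ is invariant under row permutations preserving $S$ and column permutations preserving $S'$. Averaging over the former replaces column $j$ of $A$ by $\bar a\,(\mathbf 1_S-\frac yd\mathbf 1)/(1-\frac yd)$, where $\bar a\ge a_s$ is the mean of that column on $S$. The same holds for column $j'$ of $B$, with a mean $\bar b\ge b_s$. Therefore

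$$\mathbb E[M_{jj'}\mid Z]=\zeta Z,\qquad\zeta=\frac{\bar a\bar b}{(1-y/d)(1-y'/d)},\qquad\zeta\sigma^2\ge\kappa\omega. \tag{8}$$

The means $\omega$ sum to $s^2/d$ over all $j,j'$.

Every row and column of $E$ has at most $\rho(A)^2/a_s^2$ cells, and every row and column of $E'$ has at most $\rho(B)^2/b_s^2$. The product of these bounds is $\Delta^2$, where $\Delta=\rho(A)\rho(B)/\kappa$.

**The case $\Delta^2\le d$.** Take $Y_{jj'}=T_{jj'}/\Delta^2$. The sum $\sum_{j'}T_{jj'}$ adds up $y_j$ row counts of $E'$, so it is at most $\Delta^2$. Column sums are bounded in the same way. Also $\mathbb EY_{jj'}=\omega/\Delta^2\le1/d$. By (8),

$$\mathbb E\langle M,Y\rangle\ge\frac{\kappa s^2}{d\Delta^2}\ge\frac{\kappa s^2}{d^{3/2}\Delta}.$$

**The case $\Delta^2>d$.** Take $Y_{jj'}=1/d$ if $Z>0$, and zero otherwise. The Bernoulli representation gives $\mathbb EZ^4\le\sigma^2+3\sigma^4$. Both $1$ and $\sigma^2$ are at most $\Delta^2/d$, so Hölder's inequality gives

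$$\mathbb E|Z|\ge\frac{\sigma^3}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sigma^2}{\sqrt{1+3\sigma^2}}\ge\frac{\sigma^2\sqrt d}{2\Delta}.$$

By (8), $\mathbb E[M_{jj'}Y_{jj'}]=\zeta\,\mathbb E|Z|/(2d)\ge\kappa\omega/(4\sqrt d\,\Delta)$. Summing gives $\mathbb E\langle M,Y\rangle\ge\kappa s^2/(4d^{3/2}\Delta)$.

In both cases, (7) yields $(s\kappa)^2\le24\,d^{3/2}\rho(A)\rho(B)\,\mathbb EV$. Now apply (5). ∎

### A.5 Proof of Theorem 1

The algorithm solves $O(Ld^2)$ LAPs. In the tuple indexed by $t$ in Step 3, every layer congruent to $t+1$ equals $J$. This cancels each bilinear term of (1) with $\ell\not\equiv t$, so the tuple has gain $\sum_{\ell\equiv t}V_\ell$. Step 4 cannot decrease $G$, which is affine in each layer. Together with (1) and (4), this gives

$$G(\hat\pi)\ge\frac13\sum_\ell V_\ell,\qquad\mathrm{OPT}\le2\sum_\ell V_\ell+\sum_\ell U_\ell. \tag{9}$$

Part (a) follows from Lemma 1.

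For (b), rescale both networks to norm one, so that $\operatorname{sim}=G$ and $\mathrm{OPT}\le2$. We have $\rho(\Pi W\Pi)\le2\rho(W)$: subtracting the average row at most doubles the largest row norm, right multiplication by $\Pi$ does not increase it, and columns behave symmetrically. Hence $\sum_\ell\rho(A_\ell)\rho(B_\ell)\le4/r$. Lemma 2 and Cauchy–Schwarz give

$$\Big(\sum_\ell U_\ell\Big)^2\le\frac{384\,H^2d^{3/2}}{r}\sum_\ell\mathbb EV_\ell.$$

If $\sum_\ell U_\ell\ge\mathrm{OPT}/2$, this and (9) prove (b). Otherwise (9) gives $G(\hat\pi)\ge\mathrm{OPT}/12\ge\mathrm{OPT}^2/24$, which suffices because $r\le d$. ∎

### A.6 Proof of Lemma 3

Start with one of Håstad's systems, with $M$ equations and a constant $\delta$ chosen below. Each of two players receives an equation and returns one of its four solutions. They win if their answers agree on all shared variables.

Define a distribution $w_1$ on pairs of equations as follows. Choose a uniform occurrence of a variable, then a uniform occurrence of the same variable, and output the two equations containing them. Let $w_0$ draw from $w_1$ with probability $\eta$, and otherwise draw two independent uniform equations. Both distributions have uniform marginals.

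Consider a no-instance and fix the players' strategies. Let $z$ give each variable the value that the first player gives it most often. Under $w_1$, the two questions are independent given the chosen variable. The winning probability is therefore at most the probability that the first player agrees with $z$ at a uniform occurrence. At least a third of the equations are violated by $z$, and on each of them the player disagrees with $z$ somewhere. So the value is at most $8/9$ under $w_1$, and at most $1-\eta/9$ under $w_0$.

By Raz's theorem, there is $k=k(\eta)$ for which the $k$-fold repetition has value at most $\eta^2$. Take $w=w_0^{\otimes k}$, $N=M^k$ and $\delta=\eta/(2k)$. In the yes case, players following a good assignment lose only if it violates one of the $2k$ equations asked. This has probability at most $\eta$.

The solutions of one equation form an affine copy of $\mathbb F_2^2$, and agreement imposes at most three affine conditions. The repeated game is thus a linear game with $\Sigma=\mathbb F_2^{2k}$ and $\Gamma=\mathbb F_2^{3k}$.

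It remains to treat subsets in the no case. The doubly stochastic matrix $Mw_0$ has operator norm at most $\eta$ on the orthogonal complement of the constants. So does its tensor power $Nw$. With $x=\sqrt{|S||T|}/N$, it follows that $w(S\times T)\le x^2+\eta x$. The satisfied weight in $S\times T$ is therefore at most

$$\min\{\eta^2,\ x^2+\eta x\}\le2\eta x\le\eta(|S|+|T|)/N.\qquad∎$$

### A.7 Proof of Lemma 4

**(a)** Put $t=\lceil\log_2m\rceil$ and embed $[m]$ in $\{0,1\}^t$. Index $|\Gamma|$ of the output bits of Li's extractor by $\Gamma$, and set $R(i,j,z)=(-1)^{\operatorname{Ext}(i,j)_z}$.

If $\min\{|S|,|T|\}<2^{3t/4}$, every sum is bounded by $|S||T|\le2m^{3/4}(|S|+|T|)$.

Otherwise, apply the extractor to the uniform distributions on $S$ and $T$. Its output is $2^{-c_0t}$-close to uniform, which bounds (i) and (ii) by $2m^{-c_0}|S||T|$. For (iii), extend $f$ and $g$ to $\{0,1\}^t$ without creating new fixed points. The guarantee on the joint distribution then gives the same bound.

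**(b)** In (i) and (ii), the summands are independent uniform signs. In (iii), view each summand as an edge from the table cell $(i,j,z)$ to the cell $(f(i),g(j),z')$. There are no loops, and every cell has in-degree and out-degree at most one. The edges thus split into three matchings, and within each matching the summands are independent uniform signs.

Let $b=\alpha|S||T|+\beta(|S|+|T|)$, so that $b^2\ge4\alpha\beta|S||T|(|S|+|T|)$. By Hoeffding's inequality, a given sum exceeds $b$ in absolute value with probability at most

$$6\exp\Big(-\frac{b^2}{18|S||T|}\Big)\le6\,m^{-4(|S|+|T|)}.$$

There are at most $3|\Gamma|^2m^{2(|S|+|T|)}$ sums with given sizes $|S|,|T|\ge1$. A union bound completes the proof. ∎

### A.8 Proof of Lemma 5

**The second layer.** Assign each address $i\in[m]$ a question $u(i)$, with $m/N$ addresses per question. In each of the first two hidden layers, call $n$ of the units *active* and index them by $X=[m]\times\Sigma$.

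Round $\sqrt{w_{uv}}$ down to a multiple $h_{uv}$ of $1/\lceil2N^2/\eta\rceil$. Then $h_{uv}^2\le w_{uv}$ and $\sum h_{uv}^2\ge1-\eta$. For $u=u(i)$ and $v=u(j)$, define

$$\begin{aligned}
A^\circ_{(i,a),(j,b)}&=\tfrac Nn\,h_{uv}\,R\big(i,j,\ \varphi_{uv}(a)+\psi_{uv}(b)\big),\\
B^\circ_{(i,a),(j,b)}&=\tfrac Nn\,h_{uv}\,R\big(i,j,\ \varphi_{uv}(a)+\psi_{uv}(b)+c_{uv}\big).
\end{aligned}$$

Entries outside $X\times X$ are zero. Both matrices have squared norm $\sum h_{uv}^2\in[1-\eta,1]$. Their rows and columns have norm at most $1/\sqrt n$, since $w$ has uniform marginals. Set

$$W_2^A=A^\circ+\tfrac\xi n\mathbf 1_X\mathbf 1_X^\top,\qquad W_2^B=B^\circ-\tfrac\xi n\mathbf 1_X\mathbf 1_X^\top.$$

**The penalties.** Write $P=P_2$ and $Q=P_1$. Partition $X$ into *groups* of size $\nu$: a single group if $\nu=n$, and one group per address if $\nu=|\Sigma|$.

An *active match* of $P$ is a pair $(x,x')\in X^2$ with $P_{xx'}=1$. Let $p$ count the active matches, $p_1$ those within a group, and $p_0$ those that preserve the address. Then $p_0\le p_1$. Define $q,q_1,q_0$ likewise for $Q$. We choose the remaining layers so that the objective is

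$$F_0=\langle W_2^A,PW_2^BQ^\top\rangle-\frac\lambda n(p+q)-\frac\eta n(p_1+q_1). \tag{10}$$

Every nonzero rational $t$ factors over the rationals as $t_At_B$ with $t_A^2,t_B^2\le2|t|$, by taking $t_A$ to be a suitable power of two. A column $t_A\mathbf 1_S$ in $W_1^A$, paired with a column $t_B\mathbf 1_S$ in $W_1^B$, contributes $t\,\mathbf 1_S^\top Q\mathbf 1_S$ to the objective. It adds at most $2|t||S|$ to each squared norm. One column for $X$ and one per group thus realize the penalties on $Q$, using squared norm at most $2(\lambda+\eta)$.

If $L=3$, rows of the third layer do the same for $P$. If $L>3$, then $\nu=n$ and $p_1=p$. In that case put $W_3^A=t_A\mathbf 1\mathbf 1_X^\top$ and $W_3^B=t_B\mathbf 1\mathbf 1_X^\top$, with $t=-(\lambda+\eta)/(nd)$. This realizes the penalty on $P$ for every $P_3$, with the same norm bound.

Let $\mu$ be the mean of $F_0$, computed by substituting $J$ for each permutation. Add one more column to the first layer, with $S=[d]$ and $t=-\mu/d$. The final objective is $F=F_0-\mu$, so the pair is balanced. At most $n/\nu+2\le d$ columns are used. All unspecified weights are zero.

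**The mean.** Split the active rows into $N|\Sigma|$ classes according to $(u(i),a)$, and split the columns likewise. Apply rigidity (i) to each pair of classes. The entries of $A^\circ$, and those of $B^\circ$, then have a sum of absolute value at most

$$\tfrac Nn\big(\alpha n^2+2\beta N|\Sigma|n\big)\le(\xi+\lambda)n.$$

The mean of the bilinear term in (10) is the product of the entry sums of $W_2^A$ and $W_2^B$, divided by $d^2$. Its absolute value is at most

$$(2\xi+\lambda)^2n^2/d^2\le8\xi^2n^2/d^2+2\lambda n/d.$$

The means of $p$ and $q$ are $n^2/d$, and those of $p_1$ and $q_1$ are $n\nu/d$. Hence $|\mu|\le\mu_0\le14\eta$.

**Norms and spread.** Each network is the sum of its main part, $A^\circ$ or $B^\circ$, and a remainder of squared norm at most $\xi^2+4(\lambda+\eta)+2|\mu|\le37\eta$. Both norms are therefore $1\pm O(\sqrt\eta)$, and at least $1/2$ because $\eta\le1/200$. Since $\rho(W_2)\le2/\sqrt n$ and the other hidden-to-hidden layers are absent when $L=3$, the networks are then $(n/16)$-spread. If $L>3$, the rows and columns of $W_3$ have squared norm at most $2(\lambda+\eta)/n$, so

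$$\rho(W_2)^2+\rho(W_3)^2\le\frac{(1+\xi)^2+4\eta}{n}\le\frac4n,$$

and the same conclusion holds.

**The yes case.** Take labels satisfying weight at least $1-\eta$. Let $P$ match $(i,a)$ to $(i,a+a_{u(i)})$, let $Q$ match $(j,b)$ to $(j,b+b_{u(j)})$, and fix all other units. By linearity, $A^\circ$ and $PB^\circ Q^\top$ agree on the block of every satisfied pair $(u,v)$. Hence $\|A^\circ-PB^\circ Q^\top\|^2\le4\eta$. Including the remainders gives $\|\Theta_A-\pi(\Theta_B)\|^2=O(\eta)$. Both norms are at least $1/2$, so the cosine is $1-O(\eta)$.

**The no case.** We show that $F_0\le0$ for every alignment. This gives $F\le|\mu|\le\mu_0$, and so similarity at most $4\mu_0$.

The bilinear term of (10) is the sum, over active matches $(x,x')$ of $P$ and $(y,y')$ of $Q$, of

$$A^\circ_{xy}B^\circ_{x'y'}-\tfrac\xi nA^\circ_{xy}+\tfrac\xi nB^\circ_{x'y'}-\tfrac{\xi^2}{n^2}. \tag{11}$$

Let the *type* of a match $((i,a),(i',a'))$ record $u(i)$, $u(i')$, $a$, $a'$, and whether $i=i'$. There are at most $\tau=2N^2|\Sigma|^2$ types. The matches of one type define an injection $i\mapsto i'$, which is either the identity on its domain or has no fixed point.

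Fix a row type and a column type, with injections $f:S\to[m]$ and $g:T\to[m]$. The factors $h$, and the third arguments $z$ and $z'$ of $R$ in $A^\circ$ and $B^\circ$, are now constant. Rigidity (i), on $S\times T$ and on $f(S)\times g(T)$, bounds the sums of the second and third terms of (11). Rigidity (ii) or (iii) bounds the sum of the first term, except when $f$ and $g$ are both identities and $z=z'$.

Let $\mathrm{Sig}$ be the total of the first terms over these exceptional pairs of types. The three coefficients involved have absolute values summing to at most $3N^2/n^2$. Over all pairs of types, $\sum|S||T|=pq$ and $\sum(|S|+|T|)\le\tau(p+q)$. By (2) and the definition of $\lambda$,

$$\begin{aligned}
\langle W_2^A,PW_2^BQ^\top\rangle&\le\mathrm{Sig}+\frac{3N^2}{n^2}\big(\alpha pq+\beta\tau(p+q)\big)-\frac{\xi^2pq}{n^2}\\
&\le\mathrm{Sig}+\frac\lambda n(p+q).
\end{aligned} \tag{12}$$

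Two matches contribute to $\mathrm{Sig}$ exactly when they have the forms $((i,a),(i,a'))$ and $((j,b),(j,b'))$, and the labels $a+a'$ and $b+b'$ satisfy $(u,v)=(u(i),u(j))$. Their contribution is $(N/n)^2h_{uv}^2\le(N/n)^2w_{uv}$.

We decode labels at random. For each question $u$, choose one of its $n/N$ active rows $(i,a)$ uniformly. If $P$ matches it to some $(i,a')$, put $u$ in a set $S^*$ and give it the label $a+a'$. Independently form $T^*$ and its labels from $Q$.

The expected satisfied weight in $S^*\times T^*$ is at least $\mathrm{Sig}$. Moreover, $\mathbb E|S^*|/N=p_0/n$ and $\mathbb E|T^*|/N=q_0/n$. Lemma 3 therefore gives

$$\mathrm{Sig}\le\frac\eta n(p_0+q_0)\le\frac\eta n(p_1+q_1).$$

Together with (10) and (12), this proves $F_0\le0$. ∎

### A.9 Proof of Theorem 2

Choose $\eta\le1/200$ small enough that the yes case of Lemma 5 has similarity at least $1-\varepsilon$. We may assume that $N$ exceeds any fixed constant, since smaller games can be solved directly.

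Take $m=N^{4t}$ for a constant integer $t$, the table of Lemma 4(a), $\xi=\eta$ and $\nu=n$. Then

$$3N^2\alpha=6N^{2-4c_0t},\qquad\lambda=12|\Sigma|N^{4-t},$$

so (2) holds when $t$ is large enough. Put $d=n^{\lceil1/\varepsilon\rceil}$. The reduction is deterministic and runs in polynomial time. In the no case, the similarity is at most

$$4\mu_0\le56\eta\,n/d\le n/d\le d^{-1+\varepsilon}.$$

For the last assertion of the theorem, apply this gap with $\varepsilon/2$ in place of $\varepsilon$. ∎

### A.10 Proof of Theorem 3

The case $\theta=1/2$ implies every case with smaller $\theta$, so assume $\theta\ge1/2$. Choose $\eta$ as in A.9, and again assume that $N$ is large.

Put $d=(N|\Sigma|)^t$ for a constant integer $t>\max\{12,6/\varepsilon\}$. Let $n$ be the least multiple of $N|\Sigma|$ that is at least $d^\theta$. Then $\sqrt d\le n\le\min\{d,2d^\theta\}$. Put $m=n/|\Sigma|$ and $\nu=|\Sigma|$. Choose a power of two $\xi$, and then $\alpha$ and $\beta$, with

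$$\frac{\eta\sqrt d}{4n}\le\xi^2\le\frac{\eta\sqrt d}{n},\qquad\alpha=\frac{\xi^2}{3N^2},\qquad\beta=\frac{18\lceil\log_2d\rceil}{\alpha}.$$

By Lemma 4(b), a random table is $(\alpha,\beta)$-rigid with probability $1-o(1)$. With implied constants depending only on $\eta$,

$$\lambda=\frac{324\,N^6|\Sigma|^2\lceil\log_2d\rceil}{\xi^2n}=O\Big(\frac{N^6\log d}{\sqrt d}\Big).$$

Since $t>12$, condition (2) holds. Lemma 5 now gives a balanced pair of $(d^\theta/16)$-spread networks. In the yes case, some alignment has similarity at least $1-\varepsilon$. In the no case, every alignment has similarity at most

$$4\mu_0=O\Big(\frac{N^6\,n\log d}{d^{3/2}}+\frac1d\Big)\le d^{\theta-3/2+\varepsilon},$$

where the last step uses $t>6/\varepsilon$. A randomized polynomial-time algorithm distinguishing the two cases would therefore place NP in BPP. ∎
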